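# First-Order Phase Transitions in the Lossy Compression of Random Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

Lossy maximum likelihood estimators (MLEs) over memoryless codebooks converge to the set of optimal reproduction distributions. We ask whether different optimal codebooks can coexist when the source and the codebooks have memory. The answer depends on the dimension of the data array.

The source is a stationary ergodic hidden Markov field on $\mathbb Z^d$, with finitely many states and with emission densities on $\mathbb R^k$ of finite variance. Distortion is squared error. For $d\le2$ we prove that the rate-distortion function $R(D)$ is strictly convex in two cases: when the source is bounded and the reproduction is unrestricted, and when the reproduction alphabet is affinely independent. In the second case all asymptotically optimal codes have the same limiting expected letter frequencies, and the one-letter marginals of blockwise lossy MLEs converge to them almost surely.

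For every $d\ge3$, both strict convexity and uniqueness can fail. We construct a bounded, vector-valued, 1-dependent source whose $R(D)$ is a straight line over almost its whole range, and a related source whose optimal codes have different letter frequencies.

## 1 Introduction

Harrison and Kontoyiannis [9] proposed treating the design of a lossy code as an estimation problem. A measure $Q$ on reproduction strings stands for a code of length about $-\log Q(B(x,D))$, where $B(x,D)$ is the set of strings within distortion $D$ of the data $x$ [13]. Maximizing $Q(B(x,D))$ gives a lossy MLE. They proved that, over memoryless families, these estimators approach the *set* of optimal measures, and they singled out families with memory as the most important extension. Model selection was taken up in [15].

Memory changes the nature of this set. For memoryless models, the criterion at a fixed slope is the expected logarithm of a linear function of $Q$, and strict concavity leaves little room for distinct optimizers. With memory, mixing two codebooks changes the better of the two code-lengths by at most one bit, so strict concavity is lost in the limit. Quite different codebooks might then be optimal together, as liquid and vapor coexist at a first-order phase transition. If their distortions differ, $R(D)$ has a straight segment. If their distortions agree, there is no single measure to estimate.

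Straight segments are known for degenerate discrete memoryless problems [3]. The phase transitions studied in [18][1] are changes in the support of a single-letter optimizer. Merhav [17] pointed out that interactions may produce singularities in rate-distortion problems. For random fields, $R(D)$ is known in some cases at low distortion [20], and there is a generalized AEP [6]. The statistics of good codes are studied in [19]. We know of no earlier result on how coexistence of optimal codebooks depends on the dimension.

Our guide is the heuristic of Imry and Ma [11]. Switching codebooks inside a cube of side $\ell$ costs about $\ell^{d-1}$, while the data in the cube favor one of the two codebooks by about $\ell^{d/2}$. Coexistence should therefore be possible only for $d>2$. For spin systems in a random field, this was made rigorous by Aizenman and Wehr [2] for $d\le2$, and in [10][4][7] for $d\ge3$. Those theorems do not apply here, because the codebook is optimized over all measures and need not be described by any local interaction.

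We address two questions for hidden Markov fields with emission densities. Must $R(D)$ be strictly convex? Is there a single reproduction distribution to be estimated? Under the conditions of Theorem 3.1, the answers are yes for $d\le2$, the second at the level of one-letter marginals. Theorem 4.1 and Corollary 4.2 show that both answers are no for $d\ge3$.

## 2 Codebooks for Random Fields

Logarithms are natural, $\Lambda_n:=\{1,\dots,n\}^d$ and $N:=n^d$. We write $H(\cdot)$ for entropy and $H(\cdot\|\cdot)$ for relative entropy.

Let $(V_v)_{v\in\mathbb Z^d}$ be stationary and ergodic, with values in a finite set $\mathcal V$. Assume it is Markov with some range $r$. That is, for every cube $\Lambda$, the law of $V_\Lambda$ given $V$ outside $\Lambda$ depends only on $V_{\Lambda'}$, where $\Lambda'$ is the set of outside sites within sup-distance $r$ of $\Lambda$. Given $V$, let the $X_v$ be independent with laws $\mu_{V_v}$, where each $\mu_a$ has a density on $\mathbb R^k$ and a finite second moment. We call $X$ a *continuous hidden Markov field*.

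The reproduction alphabet is a compact set $T\subset\mathbb R^k$. Define

$$R(D):=\lim_{n\to\infty}\ \inf\Big\{\tfrac1N I(X_{\Lambda_n};Y):\ \tfrac1N E\sum_v|X_v-Y_v|^2\le D\Big\},$$

where the infimum is over test channels producing $Y\in T^{\Lambda_n}$ from $X_{\Lambda_n}$. Put
$$D_0:=E|X_0|^2,\qquad D_{\min}:=E\min_{y\in T}|X_0-y|^2,\qquad D_{\max}:=\inf\{D:R(D)=0\}.$$
On $(D_{\min},D_{\max})$, $R$ is finite, convex and strictly decreasing. If $X$ is bounded and $T$ contains the convex hull of its support, then $R$ is the same as for $T=\mathbb R^k$. We call this case *unrestricted*.

Define the *gain*
$$\gamma(x,y):=|x|^2-|x-y|^2=2\langle x,y\rangle-|y|^2.$$
Fix $\lambda\ge0$, $s\in\mathbb R$, and a $C^1$ map $\varphi:\mathbb R^k\to\mathbb R^k$ with bounded derivative. For a probability measure $Q$ on $T^\Lambda$, let

$$K(x,y):=\exp\sum_{v\in\Lambda}\big[\lambda\gamma(x_v,y_v)+s\langle\varphi(x_v),y_v\rangle\big],\qquad Z_Q(x):=\int K(x,y)\,Q(dy).$$

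For $s=0$, $Z_Q$ is the fixed-slope form of the lossy likelihood. The standard Lagrangian identity [3] is

$$\Psi_\Lambda(\lambda,s):=\max_Q E\log Z_Q(X_\Lambda)=\max_Y\big\{E\log K(X_\Lambda,Y)-I(X_\Lambda;Y)\big\}.\tag{2.1}$$

A maximizer $Q$ gives the optimal channel $K(x,y)Q(dy)/Z_Q(x)$, which we call its *posterior*. By strict concavity, all maximizers have a.s. the same $Z_Q$, denoted $Z_\Lambda$. Differentiating towards a point mass gives the Kuhn–Tucker condition

$$E\big[K(X_\Lambda,y)/Z_\Lambda(X_\Lambda)\big]\le1\qquad\text{for all }y\in T^\Lambda.\tag{2.2}$$

Product codebooks show that $\Psi_\Lambda$ is superadditive. Hence $N^{-1}\Psi_{\Lambda_n}$ converges to its supremum, a convex function $\psi(\lambda,s)$. Writing $\psi(\lambda):=\psi(\lambda,0)$, convex duality gives

$$R(D)=\sup_{\lambda\ge0}\,[\lambda(D_0-D)-\psi(\lambda)],\qquad D>D_{\min}.\tag{2.3}$$

A sequence of test channels on the cubes $\Lambda_n$ is *$\lambda$-optimal* if
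$$N^{-1}\Big[\lambda E\sum_v\gamma(X_v,Y_v)-I(X_{\Lambda_n};Y)\Big]\to\psi(\lambda).$$
It is *optimal at $D$* if its distortion and information per site have upper limits at most $D$ and $R(D)$. This includes every sequence of codes achieving $R(D)$. A sequence that is optimal at $D\in(D_{\min},D_{\max})$ is $\lambda$-optimal for each supporting slope $-\lambda$ of $R$ at $D$, and its distortion tends to $D$.

The Markov property enters through one inequality. For a cube $\Lambda$, let $\pi_\Lambda$ be the probability of the realized value of $V_{\Lambda'}$. The conditional law of $X_\Lambda$ given the outside, multiplied by $\pi_\Lambda$, is dominated by the unconditional law. So (2.2) yields

$$E\big[\pi_\Lambda K(X_\Lambda,y)/Z_\Lambda(X_\Lambda)\ \big|\ V,X\text{ outside }\Lambda\big]\le1.\tag{2.4}$$

**Lemma 2.1. (Locality of optimal likelihoods)** *Let $\Lambda\subset\Lambda_n$ be a cube and let $\beta:=|\Lambda'|\log|\mathcal V|$. Then*
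$$\log Z_{\Lambda_n}=\log Z_\Lambda+\log Z_{\rm out}+\Delta,$$
*where $Z_{\rm out}$ depends only on $X$ outside $\Lambda$, and $\Pr(|\Delta|>\beta+u)\le3e^{-u/2}$ for all $u>0$.*

*Proof.* Take an optimal $Q$ on $\Lambda_n$, and let $Z_{\rm out}$ be the likelihood of its marginal on $\Lambda_n\setminus\Lambda$. Integrate (2.2) for $\Lambda_n$ against the product of this marginal and an optimizer on $\Lambda$. This gives $Ee^{-\Delta}\le1$.

Next, $Z_{\Lambda_n}/Z_{\rm out}$ is an average of $K(X_\Lambda,y)$ over $y\in T^\Lambda$, with weights that depend only on $X$ outside $\Lambda$. So (2.4) gives $E[\pi_\Lambda e^{\Delta}]\le1$. Finally, $\Pr(\pi_\Lambda<e^{-\beta-u/2})\le e^{-u/2}$. Markov's inequality completes the proof. ∎

## 3 Absence of Coexistence in the Plane

**Theorem 3.1. (Strict convexity and uniqueness)** *Let $X$ be a continuous hidden Markov field on $\mathbb Z^d$, $d\le2$.*

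*(i) If $X$ is bounded and the reproduction is unrestricted, or if $T$ is affinely independent, then $R$ is strictly convex on $(D_{\min},D_{\max})$.*

*(ii) If $T$ is affinely independent and $D\in(D_{\min},D_{\max})$, there is a distribution $Q_D^*$ on $T$ such that every sequence that is optimal at $D$ satisfies*
$$N^{-1}\sum_v\Pr(Y_v=y)\to Q^*_D(y),\qquad y\in T.$$

No mixing condition is needed beyond ergodicity. Part (ii) covers, for example, the binary reproduction of a gray-level image. Both parts follow from the next result, which holds for every compact $T$.

**Proposition 3.2.** *If $d\le2$ and $\lambda>0$, then $s\mapsto\psi(\lambda,s)$ is differentiable at $0$, for every $\varphi$.*

*Proof of Theorem 3.1.* By (2.1), along a $\lambda$-optimal sequence every limit point of
$$N^{-1}E\sum_v\langle\varphi(X_v),Y_v\rangle\tag{3.1}$$
is a subgradient of $\psi(\lambda,\cdot)$ at $0$. So (3.1) has a limit, which is the same for all $\lambda$-optimal sequences. A distribution on an affinely independent set is determined by its mean, so constant $\varphi$ gives (ii).

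For (i), it suffices to show that $\lambda$ determines the limiting distortion. If $T$ is affinely independent, then $|y|^2=\langle c,y\rangle+c_0$ on $T$ for some $c,c_0$, and we take $\varphi(x)=2x-c$.

In the unrestricted case, replace $Y_v$ by $\hat Y_v:=E[X_v|Y]$. This does not increase the information, and it increases the expected gain by $E\sum|Y_v-\hat Y_v|^2$. That quantity is therefore $o(N)$. Hence
$$E\sum\langle X_v-Y_v,Y_v\rangle=E\sum\langle\hat Y_v-Y_v,Y_v\rangle=o(N).$$
The expected gain is thus $E\sum\langle X_v,Y_v\rangle+o(N)$, and we take $\varphi(x)=x$. ∎

### 3.1 Proof of Proposition 3.2

We follow the strategy of [2], using a change of measure in the spirit of [5]. Lemma 2.1 takes the place of a local interaction.

Suppose the one-sided derivatives at $0$ are $a_-<a_+$. Let $s_n\downarrow0$ so slowly that the difference quotients of $N^{-1}\Psi_{\Lambda_n}(\lambda,\cdot)$ between $0$ and $\pm s_n$ tend to $a_\pm$. Let $Z_n^\pm$ be the likelihoods of optimizers on $\Lambda_n$ at $\pm s_n$, and put $G_n:=\log Z_n^+-\log Z_n^-$.

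Let $m_v^\pm$ be the posterior means of $Y_v$. Then $\sum_vE\langle\varphi(X_v),m_v^\pm\rangle$ is a subgradient of $\Psi_{\Lambda_n}(\lambda,\cdot)$ at $\pm s_n$. Also $\nabla_v\log Z_n^\pm=2\lambda m_v^\pm+O(s_n)$, uniformly in $x$. So the gradients $\nabla_vG_n$ are uniformly bounded, and

$$\liminf_n N^{-1}\sum_vE\langle\varphi(X_v),\nabla_vG_n\rangle\ge2\lambda(a_+-a_-)>0.\tag{3.2}$$

**Step 1.** We claim that if $|\chi|\le1$ and $\int\chi(a,x)\,\mu_a(dx)=0$ for all $a$, then

$$N^{-1}\sum_vE[\chi(V_v,X_v)\,G_n]\to0.\tag{3.3}$$

Write $X^{v,x}$ for $X$ with $X_v$ replaced by $x$, and $\tau_v$ for the shift. Put
$$J_{n,v}:=\int\chi(V_v,x)\,G_n(X^{v,x})\,\mu_{V_v}(dx),\qquad h_n:=N^{-1}\sum_{v\in\Lambda_n}J_{n,v}\circ\tau_{-v}.$$
These variables are uniformly bounded, and $Eh_n$ is the left side of (3.3). Pass to a subsequence along which $h_n\to h$ weakly in $L^2$. We must show that $Eh=0$.

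Fix $t>0$ and a cube $\Lambda$ so large that $\theta_0:=t|\Lambda|^{-1/2}\le1$. For $0\le\theta\le\theta_0$, let
$$L_\theta:=\prod_{v\in\Lambda}\big(1+\theta\chi(V_v,X_v)\big).$$
Then $EL_\theta^2\le e^{t^2}$, and $L_\theta$ has mean one given $V$ and the data outside $\Lambda$. Since $J_{n,v}$ does not depend on $X_v$,
$$E[(L_{\theta_0}-1)G_n]=\int_0^{\theta_0}E\Big[L_\theta\sum_{v\in\Lambda}J_{n,v}\Big]d\theta.\tag{3.4}$$
Average (3.4) over the translates of $\Lambda$ inside $\Lambda_n$, and let $n\to\infty$. The right side tends to
$$\int_0^{\theta_0}E\Big[L_\theta\sum_{v\in\Lambda}h\circ\tau_v\Big]d\theta=t|\Lambda|^{1/2}\,(Eh+o(1)).$$
Here $o(1)\to0$ as $\Lambda$ grows with $t$ fixed, by Cauchy–Schwarz and the $L^2$ ergodic theorem for the ergodic field $(V,X)$.

To bound the left side, apply Lemma 2.1 at $\pm s_n$. Up to a function of the data outside $\Lambda$, which contributes nothing to (3.4), $G_n$ equals
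$$\Delta^+-\Delta^-+\log(Z_\Lambda^+/Z_\Lambda^-).$$
The two kernels on $\Lambda$ differ by a factor of at most $e^{\zeta_n}$, where $\zeta_n=O\big(s_n\sum_{v\in\Lambda}|\varphi(X_v)|\big)\to0$ in $L^2$. By (2.2),
$$\Pr\big(|\log(Z^+_\Lambda/Z^-_\Lambda)|>\zeta_n+u\big)\le2e^{-u}.$$
So for large $n$ the left side of (3.4) is at most $4\beta+Ce^{t^2/2}$ in absolute value, with $C$ an absolute constant.

For $d\le2$ we have $\beta\le C'|\Lambda|^{1/2}$, with $C'$ independent of $t$. Letting $\Lambda$ grow gives $t|Eh|\le4C'$. As $t$ is arbitrary, $Eh=0$.

**Step 2.** For each state $a$ of positive probability, let
$$g_n(a,x):=N^{-1}\sum_vE\big[G_n(X^{v,x})-G_n(X^{v,0})\,\big|\,V_v=a\big].$$
These functions are uniformly Lipschitz and vanish at $x=0$. Along a subsequence, $g_n\to g$ locally uniformly and $\nabla g_n\to\nabla g$ weak-$*$ in $L^\infty$.

Given $V_v$, the letter $X_v$ is independent of the other data. So (3.3) implies $E[\chi(V_0,X_0)g(V_0,X_0)]=0$ for every $\chi$ as above. Thus $g(a,\cdot)$ is $\mu_a$-a.s. constant.

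The gradient of a Lipschitz function vanishes Lebesgue-a.e. on each level set. Since $\mu_a$ has a density,
$$E\langle\varphi(X_0),\nabla g_n(V_0,X_0)\rangle\to E\langle\varphi(X_0),\nabla g(V_0,X_0)\rangle=0.$$
The left side is the average in (3.2), so this is a contradiction. ∎

## 4 Coexistence in Three or More Dimensions

Place independent uniform labels $\xi_e\in\mathbb Z_M$ on the edges of $\mathbb Z^d$. Let $V_v\in\mathbb Z_M^{2d}$ list the labels of the edges at $v$. Take $k\ge M^{2d}$, and index $M^{2d}$ of the standard basis vectors of $\mathbb R^k$ as $u_a$, $a\in\mathbb Z_M^{2d}$. The source is

$$X_v:=u_{V_v}+W_v,\tag{4.1}$$

where the $W_v$ are independent of each other and of the labels, and uniform on the ball of radius $\sigma$. This is a bounded continuous hidden Markov field. It is 1-dependent: disjoint sets of sites that no edge joins carry independent data. Let $T_0$ consist of $0$ and the $k$ basis vectors. This set is affinely independent.

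**Theorem 4.1. (A first-order transition)** *Let $d\ge3$ and $0<\epsilon<1/2$. For all sufficiently large $M$, all $k\ge M^{2d}$ and all $0<\sigma\le1/\log M$, the rate-distortion function of (4.1) is affine, with negative slope, on*
$$[D_0-1+\epsilon,\ D_0-\epsilon].$$
*This holds both for unrestricted reproduction and for $T=T_0$.*

Since $D_{\max}\le D_0\le1+\sigma^2$, the segment covers almost the whole range of distortions.

**Corollary 4.2. (Non-uniqueness)** *For every $d\ge3$ there are a bounded continuous hidden Markov field, an affinely independent $T$, and a level $D\in(D_{\min},D_{\max})$ for which the conclusion of Theorem 3.1(ii) is false.*

The two phases are "describe nearly every site" and "describe nearly none." An interface between them is expensive, because a label on it is paid for but serves only one of its two sites. A similar competition drives the transition in Potts models with many colors [14]. The difficulty is to show that the noise cannot pay for large interfaces.

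Ding and Zhuang [7] overcome this difficulty for the Ising model by flipping the spins and the disorder together. Our two phases are not related by a symmetry. Instead, we cut independent copies of an optimal code along their interfaces and reassemble the pieces into two better codes. The resulting bias in the noise is controlled by the coarse-graining method of Fisher, Fröhlich and Spencer [8].

### 4.1 Proof of Theorem 4.1

Put $m:=\log M$ and $s=0$, and keep $\lambda\in[dm/2,2dm]$. In the unrestricted case, take $T$ to be the ball of radius 2. Constants $C$ depend only on $d$. Constants $C_\delta$ may also depend on a small number $\delta$. We choose $\delta$ first, then $m$, and then let $n\to\infty$.

We work on the torus of side $n$, a power of 2. A cube of side $n-1$ in the torus carries the same source as in $\mathbb Z^d$. So the torus value of (2.1), divided by $N$, also converges to $\psi$. By convexity the convergence is locally uniform.

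**Step 1: A rough description of optimal codes.** Let $F$ be the set of sites $v$ with $\langle Y_v,u_{V_v}\rangle>1/m$. Given $Y_v$ and the fact that $v\in F$, there are at most $4m^2$ possibilities for $V_v$. Writing $\gamma_v:=\gamma(X_v,Y_v)$, we have

$$\gamma_v\le1_{v\in F}+6/m,\qquad\gamma(X_v,u_{V_v})\ge1-2/m,\qquad\gamma(X_v,0)=0.\tag{4.2}$$

Let $\Gamma:=N^{-1}\sum_v\gamma_v$ and $\eta:=E|F|/N$. Given $Y$, the pair $(F,V_F)$ takes at most $(1+4m^2)^N$ values, and it determines at least $d|F|$ labels. Hence
$$I(X;Y)\ge I(\xi;Y)\ge N(dm\eta-C\log m).$$
The choices $Y_v=0$ and $Y_v=u_{V_v}$ show that the optimal value is at least $N(\lambda-dm)^+$. An optimal channel therefore satisfies

$$\lambda E\Gamma\ \ge\ (\lambda-dm)^++dm\eta-C\log m\ \ge\ \lambda\eta-C\log m.\tag{4.3}$$

Together with (4.2), this gives

$$E\big|\Gamma-|F|/N\big|\le C(\log m)/m.\tag{4.4}$$

For large $m$, (4.2) and (4.3) also show that $E\Gamma<1/2$ at $\lambda=dm/2$ and $E\Gamma>1/2$ at $\lambda=2dm$.

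Now $NE\Gamma$ is a subgradient in $\lambda$ of the optimal value. Limits of optimizers from the left and from the right attain the two one-sided derivatives. Since optimizers share the same likelihood, $E\Gamma$ is affine under mixing them. So there are $\lambda=\lambda_n$ and an optimal $Q$ with $E\Gamma=1/2$. Fix these, and let $Y$ be drawn from the posterior.

**Step 2: Symmetry and a lower bound on costs.** Let $\Pi_a$ be the coordinate permutation that sends each $u_{a'}$ to $u_{a'+a}$ and fixes the other basis vectors. Without changing the law of the source, we may write
$$X_v=\Pi_{V_v}(u_0+W_v).$$
Let $P$ be the product law of $\omega:=(\xi,W)$.

Adding a fixed array to $\xi$ acts on $X$ and $Y$ through these permutations, and it preserves the problem. By averaging, we may take $Q$ invariant under this action and under translations. Then $\log Z_Q(X)=f(W)$ does not depend on $\xi$. Changing one $W_v$ changes $f$ by at most $8\lambda\sigma\le16d$.

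Consider any random configuration $\omega^\circ=(\xi^\circ,W^\circ)$, not necessarily of law $P$, with corresponding data $X^\circ$. Let $\mathsf M$ be a jointly distributed message that determines a reproduction $y$. Then

$$\text{cost}:=E\,H\big(\mathrm{Law}(\omega^\circ|\mathsf M)\,\|\,P\big)-\lambda E\sum_v\gamma(X_v^\circ,y_v)\ \ge\ -Ef(W^\circ),\tag{4.5}$$

by (2.2) and the variational formula for relative entropy. The optimal pair $(\omega,Y)$ has cost exactly $-Ef(W)$.

**Step 3: Large contours.** For a set of sites $A$, let $\partial A$ be the set of edges with exactly one endpoint in $A$. Call two edges adjacent if they lie on a common unit square. The connected components of $\partial F$ are the *contours*. The diameter of a contour is that of its set of endpoints, in sup-distance.

A contour meets each unit square in an even number of edges. If its diameter is $j<n/4$, it lifts to $\mathbb Z^d$, and so it is the boundary of a set within its bounding box. We call this set its interior. Counting along parallel lines shows that the interior has at most $j$ times as many sites as the contour has edges. Any other contour lies entirely inside or entirely outside this interior, and it cannot lie inside if its diameter exceeds $j$.

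Let $b_jN$ be the expected number of edges in contours of diameter at least $j$. Let $\kappa$ be the least $j\le n/4$ with $b_j>\delta j^{-3}$, or $n/4$ if there is none. Put $b:=b_\kappa$. Let $A$ be the symmetric difference of $F$ and the interiors of all contours of diameter less than $\kappa$. Then:

- $\partial A$ is the union of the remaining contours, so $E|\partial A|=bN$.
- $A$ and $F$ agree at all endpoints of edges of $\partial A$.
- By translation invariance, $\Pr(v\in A\triangle F)\le\sum_{j<\kappa}jb_j\le2\delta$ for every $v$.

By (4.4), $p:=\Pr(v\in A)$ lies in $[1/3,2/3]$ for small $\delta$ and large $m$. Steps 4–6 prove that

$$b>\delta\kappa^{-3}\quad\Longrightarrow\quad bN\le C\sqrt N.\tag{4.6}$$

In those steps we assume $b>\delta\kappa^{-3}$.

**Step 4: Coarse-graining.** Let $A_j$ be the union of the dyadic cubes of side $2^j$ in which $A$ has a strict majority. We claim that

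$$|A_j\triangle A|\le C2^j|\partial A|,\qquad H(A_j)\le C_\delta\,bN(j+1)4^{-j}+\log2.\tag{4.7}$$

In a box with longest side $\ell$, the smaller of $A$ and its complement has at most $C\ell$ times as many sites as $\partial A$ has edges in the box. This standard isoperimetric inequality gives the first bound.

Call a pair of neighboring dyadic cubes of side $2^j$ a *face* of $A_j$ if exactly one of them lies in $A_j$. By the same inequality, each face contains at least $2^{j(d-1)}/C$ edges of $\partial A$. Since $d\ge3$, there are at most $C4^{-j}|\partial A|$ faces. The faces and one further bit determine $A_j$.

For random sets $B\subset B'$ and $0<\theta\le1$, coding $B$ with the probabilities $\theta^{|B|}(1+\theta)^{-|B'|}$ gives

$$H(B|B')\le E|B|\log(1/\theta)+\theta E|B'|.\tag{4.8}$$

Suppose first that $4^j>\kappa$. Then $1/b\le4^{3j}/\delta$. Apply (4.8) to the faces, among all of the at most $dN$ candidates, with $\theta=b4^{-j}/d$. This gives (4.7).

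Now suppose that $4^j\le\kappa$. For $2^i\le\kappa$, let $\mathcal C_i$ be the set of dyadic cubes of side $2^i$ that meet $\partial A$. Every contour in $\partial A$ has diameter at least $\kappa$, so each such cube has at least $2^i/C$ edges of $\partial A$ within distance $2^i$. Hence $|\mathcal C_i|\le C2^{-i}|\partial A|$.

For the largest such $i$, (4.8) with $\theta=b/(d\kappa)$ gives
$$H(\mathcal C_i)\le C_\delta bN(i+1)2^{-i}.$$
This bound extends to all smaller $i$ by summing $H(\mathcal C_i|\mathcal C_{i+1})\le2^dE|\mathcal C_{i+1}|$. Given $\mathcal C_{2j}$, there are at most $C2^{jd}|\mathcal C_{2j}|$ candidates for the faces of $A_j$. Applying (4.8) with $\theta=2^{-jd}$ completes the proof of (4.7).

**Step 5: The noise cannot pay for large contours.** Let $W'$ be a fresh copy of $W$. Let $W^B$ equal $W$ on $B$ and $W'$ elsewhere. Let $g$ be any function that changes by at most $16d$ when the noise at one site changes. We claim that

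$$Eg(W^S)-Eg(W)\le C_\delta bN+C\sqrt N\qquad\text{for }S=A\text{ and }S=A^c.\tag{4.9}$$

For fixed sets $B,B'$, the fields $W^B$ and $W^{B'}$ agree off $B\triangle B'$ and are independent copies on it. The bounded differences inequality gives $Ee^{\Phi(B,B')}\le1$ for every $t>0$, where
$$\Phi(B,B'):=t\,[g(W^B)-g(W^{B'})]-Ct^2|B\triangle B'|.$$
Now let $(B,B')$ be random, with mass function $\nu$ and arbitrary dependence on $W$. Then $E[\nu(B,B')e^{\Phi(B,B')}]\le1$. By Jensen's inequality, $E\Phi(B,B')\le H(B,B')$.

Apply this to $(A_j,A_{j+1})$ with $t=2^{-3j/2}$. By (4.7),
$$E\big[g(W^{A_j})-g(W^{A_{j+1}})\big]\le C_\delta bN(j+1)2^{-j/2}+C2^{3j/2}.$$
The sum over $2^j<n$ is at most $C_\delta bN+Cn^{3/2}$, and $n^{3/2}\le\sqrt N$. The last set $A_j$ is either empty or the whole torus. Comparing it with the whole torus, using $t=N^{-1/2}$, adds $C\sqrt N$. This proves (4.9) for $A$. Taking complements throughout proves it for $A^c$.

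**Step 6: Reassembly.** Enlarge the message to $Y^+:=(Y,A,\xi_{\partial A})$. The endpoint in $A$ of each edge of $\partial A$ lies in $F$, so each added label costs at most $\log(4m^2)$. By (4.7) with $j=0$,

$$I(\omega;Y^+)-\lambda E\sum_v\gamma_v\le-Ef(W)+C_\delta bN\log m+\log2.\tag{4.10}$$

Order the coordinates $z$ of $\omega$, which are the edges and the sites. Define
$$c_z:=E\big[H\big(\mathrm{Law}(\omega_z|\omega_{<z},Y^+)\,\|\,P_z\big)\,\big|\,Y^+\big]\ge0.$$
Then $E\sum_zc_z=I(\omega;Y^+)$. By the chain rule and convexity, every set $B$ of coordinates satisfies

$$H\big(\mathrm{Law}(\omega_B|Y^+)\,\|\,P_B\big)\le\sum_{z\in B}c_z.\tag{4.11}$$

Given that $e$ touches $A$, it has an endpoint in $F$ except with probability $C\delta$. Its label can then be described from $Y^+$ at mean cost $C(\log m+\delta m)$. So, for small $\delta$ and large $m$, (4.11) gives

$$E[c_e\mid e\text{ touches }A]\ge m/2.\tag{4.12}$$

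Take independent copies $(\omega^i,Y^{+,i})$, $i\ge1$, and let $S$ be $A$ or $A^c$. Let $i(v)$ be the first $i$ with $v\in S^i$, as in Matheron's dead leaves model [16]. For $e=\{v,w\}$, let $i(e):=\min\{i(v),i(w)\}$. Put $W^\circ_v:=W_v^{i(v)}$, and start with the message $\mathsf M:=(Y^{+,i})_{i\ge1}$.

Copy $i(v)$ has the original law conditioned on $v\in S$. Call $v$ *exposed* if some neighbor $w$ has $i(w)<i(v)$. Exposure is decided by the earlier copies, so conditioning on it does not change the law of copy $i(v)$. Moreover,

$$\sum_{e=\{v,w\}}\Pr\big(i(v)\ne i(w)\big)=\sum_e\frac{\Pr(e\in\partial A)}{\Pr(e\text{ touches }S)}\le3bN.\tag{4.13}$$

*The case $S=A$.* Put $\xi^\circ_e:=\xi_e^{i(e)}$. At an unexposed site we have $X_v^\circ=X_v^{i(v)}$, and we use the reproduction $Y_v^{i(v)}$.

At an exposed site $v$, each edge taken from an earlier copy lies in that copy's $\partial A$, so its label is already in $\mathsf M$. Add $V_v^{i(v)}$ to the message. Its mean description length is at most $C(\log m+\delta m)$, since $\Pr(v\notin F\mid v\in A)\le6\delta$. This length bounds the increase in relative entropy. Now $V_v^\circ$ is known, and we reproduce by $u_{V_v^\circ}$. By (4.2), this lowers $\lambda\gamma$ by at most $C$.

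Given the original $\mathsf M$, the copies are independent. Let
$$p_e:=\Pr(e\text{ touches }A)=p+\tfrac12\Pr(e\in\partial A).$$
By (4.11) and (4.13),

$$p\cdot\text{cost}_A\le E\sum_{v\in A}(c_v-\lambda\gamma_v)+\sum_e\frac p{p_e}E[c_e;\,e\text{ touches }A]+C(\log m+\delta m)bN.$$

*The case $S=A^c$.* Put $\xi_e^\circ:=\xi_e^{i(e)}$ if the endpoints of $e$ have the same index. Otherwise draw a fresh uniform label. Use $Y_v^{i(v)}$ where all neighbors of $v$ have index $i(v)$, and use $0$ elsewhere.

If $v$ has a neighbor of larger index, then in copy $i(v)$ it is the endpoint outside $A$ of an edge of $\partial A$. It therefore lies outside $F$, and using $0$ lowers $\lambda\gamma$ by at most $C$. If $v$ is exposed, the mean loss is at most $C(1+\delta m)$. Since $\Pr(e\text{ touches }A^c)\ge1-p$,

$$(1-p)\,\text{cost}_{A^c}\le E\sum_{v\notin A}(c_v-\lambda\gamma_v)+\sum_eE[c_e;\,e\subset A^c]+C(1+\delta m)bN.$$

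*The saving.* By (4.12), the factors $p/p_e$ save
$$\sum_e(p_e-p)\,E[c_e\mid e\text{ touches }A]\ge mbN/4.$$
Adding the two cost bounds and using (4.10), we get

$$p\,\text{cost}_A+(1-p)\,\text{cost}_{A^c}\le-Ef(W)-\big(\tfrac m4-C\delta m-C_\delta\log m\big)bN+\log2.\tag{4.14}$$

*The bias of the noise.* Let $f_i(w)$ be the mean of $f$ when the first $i-1$ copies are pasted as above and the uncovered sites are filled from $w$. Changing one $w_v$ changes $f_i$ by at most $16d(2/3)^{i-1}$. Also $f_1=f$, $Ef_{i+1}(W)=Ef_i(W^S)$, and $Ef_i(W)\to Ef(W^\circ)$. Apply (4.9) to $(3/2)^{i-1}f_i$, rescale, and sum over $i$. This gives
$$Ef(W^\circ)\le Ef(W)+C_\delta bN+C\sqrt N.$$
By (4.5), both costs are at least $-Ef(W)-C_\delta bN-C\sqrt N$. For $\delta$ small and then $m$ large, comparison with (4.14) proves (4.6).

**Step 7: The corner.** By (4.6) and the choice of $\kappa$, either $bN\le C\sqrt N$ or $b\le\delta(n/4)^{-3}$. In both cases $nb\to0$. Isoperimetry then gives $E\min\{|A|,N-|A|\}=o(N)$. With (4.4), for large $m$ and $n$,
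$$E\big|\Gamma-1_{|A|>N/2}\big|\le3\delta.$$
Take $\delta\le\epsilon/30$. Since $E\Gamma=1/2$, each of the events $\{\Gamma\ge1-\epsilon\}$ and $\{\Gamma\le\epsilon\}$ has probability at least $1/3$.

With probability at least $1/6$, therefore, the posterior gives mass at least $1/6$ to $\{\Gamma\ge1-\epsilon\}$. On this event, raising $\lambda_n$ by a fixed $t>0$ raises $\log Z_Q(X)$ by at least $t(1-\epsilon)N-\log6$. The increase is a function of $W$ with bounded differences, so its variance is $O(N)$. Its mean is thus at least $t(1-\epsilon)N-O(\sqrt N)$.

Let $\lambda_n\to\lambda^*$ along a subsequence. Arguing in the same way with the other event, we obtain, for small $t>0$,
$$\psi(\lambda^*+t)\ge\psi(\lambda^*)+(1-\epsilon)t,\qquad\psi(\lambda^*-t)\ge\psi(\lambda^*)-\epsilon t.$$
So every number in $[\epsilon,1-\epsilon]$ is a subgradient of $\psi$ at $\lambda^*$. By (2.3), $R(D)=\lambda^*(D_0-D)-\psi(\lambda^*)$ on the stated interval. ∎

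### 4.2 Proof of Corollary 4.2

Take $k=2M^{2d}$, $T=T_0$ and $\epsilon=1/10$. Take two independent copies of (4.1), whose vectors $u_a$ come from the first and the second half of the basis respectively. Interleave the copies on alternate hyperplanes $\{v_1=\text{const}\}$, choosing the parity uniformly at random. The result is a bounded continuous hidden Markov field with $r=2$.

The parity carries one bit, and given the parity the two copies are independent. So the new source has the same $R$ as (4.1). Code one copy optimally at $D_0-0.9$ and the other at $D_0-0.1$. By Theorem 4.1, both ways of doing this are optimal at $D=D_0-1/2$.

The derivation of (4.3) applies equally to $\lambda^*$-optimal sequences on large boxes. For $T_0$, a site is in $F$ exactly when $Y_v=u_{V_v}$, and a wrong nonzero letter has gain at most $-1+2/m$. It follows that, up to $O((\log m)/m)$, wrong nonzero letters have frequency $0$ and correct ones have frequency $E\Gamma$. For large $M$, the first half of the basis thus has frequency near $0.45$ under one sequence and near $0.05$ under the other. ∎

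### 4.3 Remarks about Theorem 4.1

**The role of the noise.** For $d=2$, Theorem 3.1 shows that (4.1) has a strictly convex $R$ for every $\sigma>0$. If $\sigma=0$, then $f$ is constant and Step 5 is unnecessary. Only the case $j=0$ of (4.7) is then used, and that case holds for $d=2$. The proof gives $bN\le C$ in (4.6), so the segment is present.

Arbitrarily weak noise therefore removes the segment in the plane but not in space. In particular, the density assumption in Theorem 3.1(i) cannot be dropped.

**Limitations.** The letters in (4.1) have very large dimension $k$. We do not claim an example with scalar letters.

## 5 Consistency of Lossy MLEs

We now return to estimation. Let $T$ be finite, with at least two points. Given a law $q$ on $T^{\Lambda_\ell}$, tile $\mathbb Z^d$ by cubes of side $\ell$ at a uniformly random offset, and fill the tiles independently from $q$. Let $\Theta_n$ consist of all such stationary measures with $\ell\le\ell_n$, where $\ell_n\to\infty$ and $|T|^{\ell_n^d}\le\sqrt n$ for large $n$. Write
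$$B_n:=\Big\{y:\sum_{v\in\Lambda_n}|X_v-y_v|^2\le ND\Big\}.$$
Following [9], the $\hat Q_n\in\Theta_n$ are *approximate lossy MLEs* if a.s. $\hat Q_n(B_n)\ge e^{-o(N)}\max_{Q\in\Theta_n}Q(B_n)$.

**Theorem 5.1. (Strong consistency in the plane)** *Let $X$ be a continuous hidden Markov field with $d\le2$. Let $T$ be affinely independent and $D\in(D_{\min},D_{\max})$. For any approximate lossy MLEs, the mean letter frequencies on $\Lambda_n$ under $\hat Q_n(\cdot\mid B_n)$ converge a.s. to $Q_D^*$. For exact maximizers, the one-letter marginal of $\hat Q_n$ itself converges a.s. to $Q_D^*$.*

The conditional law $\hat Q_n(\cdot\mid B_n)$ is the law of the first matching codeword in a random codebook drawn from $\hat Q_n$.

*Proof.* **A sample converse.** As in [12][13], we first show that any fixed sequence of probability measures $\bar Q_n$ satisfies

$$\limsup_nN^{-1}\log Z_{\bar Q_n}(X_{\Lambda_n})\le\psi(\lambda,s)\quad\text{a.s.}\tag{5.1}$$

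Pack $\Lambda_n$ with cubes $\Lambda$ of side $\ell$, on a grid of spacing $\ell+r$. Apply (2.4) to one cube at a time, and then use Markov's inequality and the Borel–Cantelli lemma. Eventually a.s.,
$$\log Z_{\bar Q_n}\le\sum_\Lambda\log(Z_\Lambda/\pi_\Lambda)+O\Big(\sum_{v\text{ uncovered}}(1+|X_v|)\Big)+2\log n.$$
Average over the offsets of the grid and apply the ergodic theorem. The upper limit in (5.1) is then at most $(\ell+r)^{-d}\Psi_{\Lambda_\ell}+O(1/\ell)$. Now let $\ell\to\infty$.

**Achievability.** Next we show that

$$\hat Q_n(B_n)\ge e^{-N(R(D)+o(1))}\quad\text{a.s.}\tag{5.2}$$

Fix a small $\delta>0$ and put $R':=R(D-3\delta)$. Take a test channel on some cube, with distortion at most $D-3\delta$ and information at most $R'+\delta$ per site. Apply it independently to the tiles of a randomly shifted tiling of a larger cube $\Lambda_\ell$, using a fixed letter at leftover sites. Call this channel $w(\cdot|x)$. Let $q$ be the corresponding mixture of products of the output law.

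Let $\alpha(x)$ be the conditional distortion per site. By convexity and the $L^1$ ergodic theorem, for large $\ell$ the function
$$\big(\alpha(x)-D+2\delta\big)^++\big(\ell^{-d}H(w(\cdot|x)\|q)-R'-2\delta\big)^+$$
has mean less than $\delta$. So, eventually a.s., there is an offset for which its average over the $\ell$-tiles inside $\Lambda_n$ is less than $\delta$.

Use $w$ on those tiles and $q$ on the others. This gives a law $w_n$ with mean distortion at most $D-\delta+o(1)$ and with
$$H(w_n\|Q)\le N(R'+3\delta)+d\log\ell,$$
where $Q\in\Theta_n$ is built from $q$. By Chebyshev's inequality, $w_n(B_n)\to1$. By data processing, $-w_n(B_n)\log Q(B_n)\le H(w_n\|Q)+\log2$. Letting $\delta\to0$ proves (5.2).

**Convergence.** Counting block types gives
$$\sum_{y\in T^{\Lambda_n}}\max_{Q\in\Theta_n}Q(y)\le\ell_n(N+1)^{\sqrt n}=e^{o(N)}.$$
Let $\bar Q_n$ be the normalized maximum. Let $-\lambda$ be a supporting slope of $R$ at $D$, and let $\varphi\equiv c$ be constant. Write $\bar y_n$ for the mean of $N^{-1}\sum_vy_v$ under $\hat Q_n(\cdot\mid B_n)$. Restricting to $B_n$ and using Jensen's inequality,
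$$\log Z_{\bar Q_n}\ge\log\hat Q_n(B_n)+\lambda\Big(\sum_v|X_v|^2-ND\Big)+sN\langle c,\bar y_n\rangle-o(N).$$
By (5.1), (5.2) and (2.3),
$$\limsup_n s\langle c,\bar y_n\rangle\le\psi(\lambda,s)-\psi(\lambda)\quad\text{a.s.}$$
Let $s\to0$ from both sides through the rationals, and let $c$ range over a basis. By Proposition 3.2, $\bar y_n$ converges a.s. to the mean of $Q_D^*$. Affine independence gives the first assertion.

For the second, cover $\Lambda_n$ by $(\lceil n/\ell\rceil+1)^d$ tiles for each offset. Then $Q(B_n)$ is a homogeneous polynomial in $q$. At a maximum, the Lagrange conditions say that $q$ equals the expected empirical distribution of these tiles given $B_n$. So the one-letter marginal of $\hat Q_n$ differs from the frequencies just considered by $O(\ell_n/n)$. ∎

## 6 Conclusions

For continuous hidden Markov fields under squared error, the dimension of the array decides whether $R(D)$ must be strictly convex. It must be for $d\le2$, for bounded sources with unrestricted reproduction and for affinely independent alphabets (Theorem 3.1). In the latter case, the one-letter marginals of lossy MLEs with memory converge to a single limit (Theorem 5.1). For $d\ge3$, even a 1-dependent source can have a first-order transition (Theorem 4.1), and the optimal reproduction distribution need not be unique (Corollary 4.2).

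We have not determined whether the entire optimal reproduction field is unique in the plane. Nor have we determined which of the coexisting phases an exact lossy MLE selects in higher dimensions.
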